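# RAGA: Recomputation-Aided Gradient Accumulation and the Minimal Overhead of Synchronous Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lagged gradients are used in data-parallel training because a worker that accumulates many micro-batches appears unable to hide its communication behind more than one of them. We show that this barrier disappears once the worker may repeat computations, and we determine what replaces it. For a deep network of identical layers, we find the minimal overhead over all schedules as an explicit function of the activation memory, the number of micro-batches in progress, and the number of lagged micro-batches. Suppose that a backward pass costs two forward passes and that communication takes much longer than one micro-batch. Then exact synchronous training can hide one third of its communication while holding a single micro-batch, and three quarters if it also keeps boundary activations. Both fractions are optimal. Hiding everything requires memory or lag, which substitute for each other one for one. For arbitrary layer profiles, we characterize the optimum by a linear program and, for a single resident micro-batch, by a closed formula. One schedule, RAGA, attains all these bounds up to lower-order terms.**

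***Index Terms*—distributed training, gradient accumulation, recomputation, lower bounds**

## 1. Introduction

In synchronous SGD (SSGD), each worker accumulates the gradients of $\tau$ micro-batches and then waits for an AllReduce. The standard remedy, SSGD-OPT, transmits a layer as soon as its gradient is complete [11]. Hakimi, Zamir Aviv, Levy and Schuster [7] observed that this hides only the backward pass of the last micro-batch, however large $\tau$ is. Their algorithm LAGA therefore applies each gradient one iteration late. It has no idle time once $\tau\ge T_{comm}/T_{comp}$, the ratio of the AllReduce time to the time of one micro-batch. Pipe-SGD [12] and ACCO [13] also obtain overlap by changing the update.

Changing the update can cost accuracy, as the momentum experiments of [7] show. This raises a basic question: how much of the speedup actually requires lag? An answer must account for every way of scheduling the exact computation.

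Better synchronous schedules are known. ByteScheduler [15] and DeAR [16] extend the overlap into the next forward pass, and out-of-order backpropagation [14] reorders the weight gradients. Layered gradient accumulation [10], the closest earlier work, moves all micro-batches through the network together. It achieves a long overlap but keeps activations throughout the network for every micro-batch.

Recomputation is usually a way to save memory [6] [3] [1] [8]. Gradient caching [5] cuts a network and recomputes its lower part to handle contrastive losses, and [2] overlaps recomputation with communication. We know of no earlier lower bound on the communication overhead that ranges over all orders of computation and all recomputation strategies.

We prove such bounds and match them. The optimal schedule repeats work even when memory does not force it to, because repetition lets some gradients finish early. Our contributions are as follows:

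- We determine the trade-off among overhead, memory and lag for identical layers (Theorem 1). At LAGA's operating point, its advantage over exact training is $5/3$ or $5/4$, depending on the memory, rather than $2$.
- We characterize the optimum for arbitrary layer profiles, both with unrestricted checkpoints (Theorem 2) and with few resident micro-batches (Theorem 3).
- We give one schedule, RAGA, that attains all three bounds. Without lag it computes the SSGD update itself, so it needs no new convergence analysis.
- We show that, for black-box layers, encoding the contents of memory gives essentially no extra capacity.

## 2. Problem Setting

The network is a chain of $\ell$ layers, each of which may be a whole residual or Transformer block. A micro-batch has two indivisible operations per layer.

- $F_l$ takes time $f_l>0$. It reads the activation $h_{l-1}$ and writes $h_l$ and the *tape* of layer $l$, which is everything saved for the backward pass, including a copy of $h_l$. The input $h_0$ can always be reloaded. The operation $F_\ell$ also writes the loss derivative $\delta_\ell$.
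- $B_l$ takes time $b_l>0$. It reads the tape and $\delta_l$, and writes $\delta_{l-1}$. Its first execution adds the micro-batch's contribution to the gradient buffer of layer $l$.

A worker runs one operation at a time. It may order operations freely, repeat them, and discard values at any moment. Activations do not move between workers.

The AllReduce of layer $l$ may start once all contributions to that layer are complete. It occupies the worker's channel for a total time $c_l\ge0$, possibly in pieces, concurrently with computation. Write

$$T_f=\sum_l f_l,\quad T_b=\sum_l b_l,\quad T=T_{comp}=T_f+T_b,\quad T_{comm}=\sum_l c_l,\quad Z_l=\sum_{i<l}b_i .$$

A schedule has three budgets.

1. **Tape memory.** A tape of layer $l$ has size $m_l$, and the tapes held at any time total at most $M$. We put $M_1=\sum_l m_l$ and $m=M/M_1$.
2. **Residents.** At most $k$ micro-batches are *resident* at a time, meaning that they hold a value or are being computed. A stored $h_l$ or $\delta_l$ is a *checkpoint*. Our lower bounds give residents unlimited checkpoints for free.
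3. **Lag.** Of the $\tau$ micro-batches of an iteration, $s<\tau$ use the parameters of the previous iteration. The others are *fresh*: their operation $F_l$ must wait for the previous AllReduce of layer $l$.

Exact synchronous training is the case $s=0$, and ordinary accumulation has $m=k=1$.

The *period* $P$ is the lower limit, as $n\to\infty$, of $1/n$ times the time needed to compute the contributions of $n$ iterations. The *overhead* is $E=P-\tau T$. It charges both idle time and repeated work. SSGD has $E=T_{comm}$, and SSGD-OPT has $E\ge T_{comm}-T_b$ [7].

## 3. Communication Overhead Analysis

### 3.1. The Minimal Overhead

Suppose first that $f_l,b_l,c_l,m_l$ do not depend on $l$, and let $1\le m\le k$. Define

$$D=T_{comm}-(m+s)T,\qquad \rho(y)=T_{comm}-kT-kT_f\,\mathbf 1[y<1-m/k],$$

$$E^*=\begin{cases}0 & D\le0,\\[4pt] \dfrac{T_f}{T+T_f}\,D & 0<D\le (k-m)(T+T_f),\\[10pt] (k-m)T_f+\displaystyle\int_{y_0}^1\Big(1-\frac{T_b}{T}y\Big)\rho(y)\,dy & \text{otherwise.}\end{cases}\tag{1}$$

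The last case is equivalent to $\int_0^1\rho>sT$. There, $y_0$ is the largest point of $[0,1]$ with $\int_0^{y_0}\rho=sT$. Since $\rho$ is nondecreasing, it is positive beyond $y_0$.

**Theorem 1.** *For identical layers, every schedule has $E\ge E^*$. If $\tau T\ge T_{comm}$, then for every integer $g\ge1$, RAGA respects the same budgets, keeps at most $g+2$ checkpoints per resident, and has*

$$E\le E^*+7T+\Big(\frac1g+\frac2\ell\Big)T_{comm}.$$

**Corollary 1.** *Let $T_b=2T_f$ and $\tau=T_{comm}/T$, so that LAGA has period $\tau T$. As $\tau,\ell,g\to\infty$, the ratio of the best exact synchronous period to that of LAGA tends to*

- *$5/3$ if $m=k=1$;*
- *$5/4$ if $m=1$ and $k=\tau$;*
- *$1+(1-\mu)/4$ if $m=\mu\tau$ and $k=\tau$, with $0<\mu\le1$ fixed.*

The corollary follows by substitution in (1). For SSGD and SSGD-OPT the ratio tends to $2$. Equation (1) also gives $E^*=0$ exactly when $m+s\ge T_{comm}/T$. For linear scalability, one lagged micro-batch is therefore worth one micro-batch of tape memory.

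For general layers we describe a schedule by a *plan*. At layer $l$, the plan has $p_l$ micro-batches run forward early, $n_l$ run backward late, and $r_l$ recompute their tape. Another $u_l$ micro-batches stop after $B_l$ and are later restarted from their input. Iterations are separated by a pause of length $W$.

Formally, a plan consists of nonnegative reals such that $p_l$ and $n_l$ are nonincreasing in $l$ and

$$\max(p_1,n_1)+\sum_l u_l\le\tau-s,\qquad W\ge sT,\tag{2}$$

$$\sum_l m_l(p_l-r_l)_+\le M,\qquad \sum_l m_l(n_l-r_l)_+\le M,\tag{3}$$

$$\sum_{i\le l}c_i\le W+\sum_{i<l}\big[f_ip_i+f_i\min(r_i,n_i)+b_in_i\big]+T\sum_{i\le l}u_i\quad\text{for all }l.\tag{4}$$

Its *cost* is

$$W-sT+\sum_l f_lr_l+\sum_l u_l(T-Z_l).\tag{5}$$

Let $E_{LP}$ be the least cost of a plan with $u=0$. The constraints are convex and piecewise linear, so $E_{LP}$ is the value of a linear program with $O(\ell)$ variables.

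**Theorem 2.** *For any chain and any $k$, every schedule with tape memory $M$ has $E\ge E_{LP}$. With tape memory $M+M_1$ and $g+2$ checkpoints per micro-batch, RAGA has $E\le E_{LP}+4T+\tau T/g$.*

**Theorem 3.** *For any chain and any $M$, every exact synchronous schedule has*

$$E\ge E_1-2kT,\qquad\text{where}\quad E_1=\sum_l c_l\Big(1-\frac{Z_l}{T}\Big).$$

*If $\tau T\ge T_{comm}$, then RAGA with $m=k=1$ has $E\le E_1+4T$.*

The factor $1-Z_l/T$ is the fraction of a micro-batch's time that passes before the gradient of layer $l$ appears. Theorem 3 says that this same fraction of the layer's communication must be paid for.

We prove the lower bounds here and the upper bounds in Section 4. The lower bounds examine one worker, so different workers may follow different schedules.

### 3.2. Communication Windows

Consider the fresh micro-batches of iteration $t$. Let $o_l^t$ be the time when the first of them starts $F_l$. Let $e_l^t$ be the time when the last of them finishes its first execution of $B_l$. The dependencies give

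$$e_\ell^t<\dots<e_1^t\le o_1^{t+1}<\dots<o_\ell^{t+1}<e_\ell^{t+1}.$$

Define the *windows* $I_l^t=[e_l^t,o_l^{t+1}]$. They have three properties.

- They increase with $l$, and windows of different iterations are disjoint.
- The AllReduce of layer $l$ lies in $I_l^t$. Hence $|I_l^t|\ge\sum_{i\le l}c_i$.
- The only first executions of fresh operations inside $I_l^t$ are operations $B_i$ of iteration $t$ and $F_i$ of iteration $t+1$, with $i<l$. This holds because every fresh micro-batch of iteration $t$ has completed a forward pass by $e_\ell^t$.

*Proof of the lower bound in Theorem 2.* Fix an iteration and consider pairs consisting of a fresh micro-batch and a layer $l$. Call a pair

- *early* if its first $F_l$ ends by $o_\ell^t$;
- *late* if its first $B_l$ starts at or after $e_\ell^t$;
- *rebuilt* if the last execution of $F_l$ before its first $B_l$ is a repetition that starts at or after $o_\ell^t$.

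Call that repetition the *rebuild*. Let $p_l,n_l,r_l$ count the three kinds of pairs. The sequences $p$ and $n$ are nonincreasing and bounded by $\tau-s$.

**Memory.** An early pair that is not rebuilt holds its tape at time $o_\ell^t$. A late pair that is not rebuilt holds its tape at time $e_\ell^t$. This gives (3).

**Windows.** A rebuild of iteration $t+1$ cannot lie in $I_l^t$. A rebuild of iteration $t$ at layer $i$ precedes the corresponding first $B_i$. If it lies in $I_l^t$, then $i<l$ and its pair is late, so there are at most $\min(r_i,n_i)$ such rebuilds. Thus the time in $I_l^t$ spent on rebuilds and on first executions of fresh operations is at most the bracketed sum in (4), with $p$ taken from iteration $t+1$.

**Averaging.** Let $W$ be the average time per iteration spent on anything else, including idling. This time includes the lagged micro-batches, so $W\ge sT$. Average the counts over $n$ iterations, and pass to a convergent subsequence along which the period is attained. By convexity, the limits satisfy (2)–(4) with $u=0$. Moreover, $P=(\tau-s)T+W+\sum_l f_lr_l$. Hence $E$ is the cost of a plan. □

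For identical layers, put $R=\sum_l f_lr_l$. Combining (3) with (4) at $l=\ell$ gives

$$T_{comm}\le W+mT+\frac{T+T_f}{T_f}R.\tag{6}$$

Since $E=(W-sT)+R$ and $W\ge sT$, we obtain $E\ge T_fD/(T+T_f)$. Together with $E\ge0$, this proves the lower bound in the first two cases of (1).

### 3.3. A Price on Time

When residents are scarce, a schedule may evict a micro-batch and readmit it many times. We handle all such strategies together by assigning a price to each moment.

**Lemma 1.** *Let $\pi:[0,T_b]\to[0,1]$ be nondecreasing, with $\pi(z)\ge z/T$. Every schedule satisfies*

$$E\ge\sum_l c_l\big(1-\pi(Z_l)\big)-\big(1-\pi(0)\big)sT-\Delta\tag{7}$$

*with $\Delta=2kT$. If the layers are identical, $m\le k$ and $\pi\le T_b/T$, then (7) also holds with*

$$\Delta=kT-k\int_0^1\big(T+T_f\mathbf 1[y<1-m/k]\big)\hat\pi(y)\,dy,\qquad \hat\pi(y)=\pi(yT_b).\tag{8}$$

*Proof.* For a time $x\in I_\ell^t$, let $Y(x)=Z_l$, where $l$ is the smallest index with $x\in I_l^t$. Give this time the price $\pi(Y(x))$, and give every time outside the windows the price $1$.

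Elapsed time is the integral of the price plus the integral of one minus the price. While layer $l$ is transmitted, the price is at most $\pi(Z_l)$. So the second integral is at least $\sum_l c_l(1-\pi(Z_l))$ per iteration. Lagged work contributes at least $\pi(0)sT$ per iteration to the first integral.

It remains to show that the fresh work of an iteration has total price at least $(\tau-s)T-\Delta$. We drop the index $t$ and bound the shortfall in three parts.

**(A) Work before $e_\ell$.** The price is $1$ on $(o_\ell,e_\ell)$. A micro-batch that is not resident at $o_\ell$ must perform a complete forward pass in this interval. For each of the at most $k$ others, the first $F_l$ runs after $o_l$, at a price of at least $\pi(Z_{l+1})$.

The forward shortfall is therefore at most $kT_f$. For identical layers it is at most $kT_f\int_0^1(1-\hat\pi)$. First backward operations before $e_\ell$ have no shortfall.

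On $[e_\ell,e_1]$ the function $Y$ is nonincreasing, and each micro-batch has at most $Y(x)$ first-time backward work left. A *visit* is a maximal subinterval during which a given micro-batch is resident. At most $k$ visits overlap, so they can be partitioned into $k$ sequences of disjoint visits, which we call *slots*. A visit is *old* if it holds values from before $e_\ell$, and *new* otherwise. Only the first visit of a slot can be old.

Suppose a visit reduces its micro-batch's remaining first-time backward work from $a$ to $a'$. Its shortfall is $a-a'$ minus the price of its work. Let $Y_+\ge Y_-$ be the values of $Y$ just after it starts and just before it ends. The backward work at height $z\in[a',a]$ has price at least $\pi(\max(z,Y_-))$.

**(B) New visits.** Define the nondecreasing function

$$\Psi(Y)=\int_0^Y\big(\pi(Y)-\pi(z)\big)\,dz.$$

Before making any progress, a new visit must repeat the forward pass and all its earlier backward operations. This takes time $T-a$ at a price of at least $\pi(a)$. Also,

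$$\pi(a)(T-a')\ge\frac aT(T-a')\ge a-a'.$$

The shortfall is consequently at most

$$\int_{a'}^a\big(\pi(a)-\pi(\max(z,Y_-))\big)\,dz\le\Psi(Y_+)-\Psi(Y_-).\tag{9}$$

To check (9), note that the integrand is nonpositive if $Y_-\ge a$. Otherwise, extending the integral to $[0,a]$ gives $\Psi(a)-\Psi(Y_-)$, and $a\le Y_+$. A visit without progress satisfies the same bound trivially. These bounds telescope along each slot.

**(C) Old visits.** An old visit has shortfall at most $T_b$, and $\Psi(T_b)\le T_b$. The total shortfall is thus at most $k(T_f+2T_b)\le2kT$, which proves the first claim.

Now let the layers be identical. If an old visit did not hold a layer's tape at time $e_\ell$, it must rebuild that tape before the backward operation, at a price that is no lower. Put $w(z)=1$ if the tape at height $z$ was held, and $w(z)=T/T_b$ otherwise. Since $w\pi\le1$, the visit's shortfall is at most

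$$\int_0^{T_b}\big(1-w(z)\pi(\max(z,Y_-))\big)\,dz.$$

By (9), the later visits of its slot add at most

$$\Psi(Y_-)=\int_0^{T_b}\big(\pi(\max(z,Y_-))-\pi(z)\big)\,dz.$$

As $w\ge1$, the whole slot has shortfall at most $\int_0^{T_b}(1-w\pi)\,dz$. A slot without an old visit is covered by taking $Y_-=T_b$ and no held tapes.

Let $N(y)$ count the tapes that the old visits hold at time $e_\ell$ for the layer at height $yT_b$. Summing over slots gives

$$kT_b-\int_0^1\big(kT-T_fN(y)\big)\hat\pi(y)\,dy.$$

We have $0\le N\le k$ and $\int_0^1N\le m$. Because $\hat\pi$ is nonnegative and nondecreasing, this expression is largest for $N=k\,\mathbf 1[y\ge1-m/k]$. Adding the forward shortfall from (A) gives (8). □

Taking $\pi(z)=z/T$ proves the lower bound in Theorem 3.

For the last case of Theorem 1, take $\hat\pi(y)=\max(y,y_0)\,T_b/T$. By monotonicity, $\sum_l c_l(1-\pi(Z_l))\ge T_{comm}\int_0^1(1-\hat\pi)$. Also, $T_{comm}-kT=(k-m)T_f+\int_0^1\rho$. Equations (7) and (8) now give

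$$E\ge(k-m)T_f+\int_0^1(1-\hat\pi)\rho-\big(1-\hat\pi(0)\big)sT.$$

The part of the integral over $[0,y_0]$ cancels the last term, and what remains is $E^*$.

### 3.4. Encoded Memory

Our schedules store values whole. A program might instead store combinations of them. The following compression argument, in the style of Dwork, Naor and Wee [4], shows that this gains essentially nothing for black-box layers.

Let the activations, tapes and derivatives be separate, independent, uniformly random strings of at least $w$ bits. A *call* names an operation and supplies its inputs. It returns the outputs if the inputs are correct, and $\bot$ otherwise.

**Proposition 1.** *Suppose there are at most $q\ge2$ strings, and a deterministic program makes at most $q$ calls while keeping $M$ bits between calls. Let $\gamma=3\log_2(q)/w<1$. With probability at least $1-3q^22^{-w}$, its successful calls form a legal sequence of operations that holds at most $(M+w)/(1-\gamma)$ bits of whole values between calls.*

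*Proof.* Fix a moment between calls. Say that a string is *live* if its next appearance in a successful call is as an input. Holding exactly the live strings is legal, provided that none is live initially.

Fix a candidate set of $j$ live strings, of total length $\lambda$, and the calls that next use them successfully. There are at most $q^{2j}$ such choices. Given all other strings, the program's state determines these $j$ strings. To recover them, simulate the program, read each string off its designated call, and answer $\bot$ to earlier calls that need it. Each choice therefore has probability at most $2^{M-\lambda}$.

If $\lambda\ge(M+w)/(1-\gamma)$, then $2^{M-\lambda}\le2^{-w}2^{-\gamma\lambda}\le2^{-w}q^{-3j}$. Summing over choices and moments gives at most $q2^{-w}$. Initially the state is fixed, so some string is live with probability at most $\sum_{j\ge1}(q^22^{-w})^j\le2q^22^{-w}$. □

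## 4. RAGA

RAGA executes a plan. Assume for now that $p,n,r,u$ are integers. We may set $p_\ell=n_\ell=0$, since these do not occur in (4).

Let $\nu=\max(p_1,n_1)$, and call the fresh micro-batches $j\le\nu$ *parked*. For these, set $v_j=|\{l:n_l\ge j\}|$. Among the other fresh micro-batches, give $u_l$ of them *restart level* $l$ and set $v_j=l-1$. The rest have $v_j=0$.

Split the layers into *segments* from the bottom up, closing a segment as soon as its total of $f_l+b_l$ exceeds $T/g$. There are at most $g$ segments. Within each, the layers other than the top one total at most $T/g$. A parked micro-batch keeps checkpoints at the segment boundaries, at layer $v_j$, and at its current position.

**Algorithm 1** RAGA, one iteration

1. **Open.** For $l=1,\dots,\ell-1$, run $F_l$ on every $j\le p_l$. Keep the tape only if $j>r_l$.
2. **Turn.** Take the fresh micro-batches one at a time. Complete the forward pass, rebuild any missing tapes above layer $v_j$, and run backward through layer $v_j+1$. If $j$ is parked, keep $\delta_{v_j}$ and the tapes of layers $l\le v_j$ with $j>r_l$. Otherwise discard all its values.
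3. **Close.** For each segment, from the top down:
   - Take the parked micro-batches one at a time, rebuild the missing tapes they need in the segment, and run their remaining backward operations there.
   - For each layer $l$ of the segment, from the top down, rerun in full the micro-batches of restart level $l$.
4. **Pause.** Wait for time $W+\nu T/g$, and meanwhile compute the $s$ lagged micro-batches of the next iteration.

A reduced gradient stays in its buffer until the next iteration first uses that layer. Every repetition therefore sees the correct parameters. A second gradient buffer is needed only when $s>0$.

### 4.1. The Importance of Recomputation

For identical layers and no repetitions, (6) gives $E\ge T_{comm}-(m+s)T$. So without recomputation, the conclusion of [7] is essentially correct: one micro-batch of memory hides one micro-batch of time.

Recomputation provides two further ways to fill a window.

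- A restarted micro-batch fills time $T$ and wastes only its first, partial pass, which costs $T-Z_l$. With restart levels spread evenly and $T_b=2T_f$, the average waste is about $2T/3$.
- A parked micro-batch fills time $T+T_f$ and wastes only $T_f$. Its forward pass lies in one window, while its rebuild and backward pass lie in the next. One repetition thus serves two windows, and the waste is one quarter of the time filled.

### 4.2. Optimality Proof of RAGA

**Lemma 2.** *Given any real plan with $\nu=\max(p_1,n_1)$, RAGA has overhead at most the cost of the plan plus $4T+\nu T/g$. It uses tape memory at most $M+M_1$, at most $\nu+1$ residents, and at most $g+2$ checkpoints per resident.*

*Proof.* **Rounding.** Round $p$, $n$ and the partial sums $U_l=\sum_{i\le l}u_i$ down, and round $r$ up. Constraints (2) and (3) persist. The right side of (4) falls by at most $2T+T_f$, which we add to $W$.

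The cost of rebuilding rises by at most $T_f$. The cost of restarting equals $\sum_lU_lb_l+U_\ell T_f$, so it does not rise. The total increase is at most $4T$.

**Work.** Apart from restarts, $F_l$ is repeated at most once on micro-batch $j$, and only if $j\le r_l$. Its input comes from a checkpoint or from the tape below it. A restarted micro-batch of level $l$ takes time $(T-Z_l)+T$. The overhead is therefore at most the cost (5) of the rounded plan plus $\nu T/g$.

**Communication.** The gradient of layer $l$ is complete once the parked work in its segment and the reruns of level greater than $l$ are finished. Hence $I_l^t$ contains:

- the parked work in all lower segments;
- all reruns of level at most $l$;
- the pause;
- the next opening's operations on layers below $l$.

The only terms of (4) missing from this list are the closing work on layers below $l$ in its own segment. They total at most $\nu T/g$, which the longer pause supplies. Thus $|I_l^t|\ge\sum_{i\le l}c_i$. Since the windows are nested, we can assign each layer $l=1,2,\dots,\ell$ in turn a time $c_l$ from the unused part of $I_l^t$.

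**Memory.** By (3), the stored tapes total at most $M$ both before and after Step 2. Within Step 2, first process the micro-batches whose stored tapes shrink in total size, and then the others. The total between turns first falls and then rises, so it never exceeds $M$.

Stored tapes only grow in Step 1 and only shrink in Step 3. In every step, the micro-batch being processed adds at most $M_1$. Only this micro-batch and the parked ones are resident. Each holds at most $g-1$ boundary activations, $h_{v_j}$, and the input and output of its current operation. □

The upper bound in Theorem 2 follows by applying Lemma 2 to an optimal plan. For Theorem 3, take $p=n=r=0$, $W=0$ and $u_l=c_l/T$. This is a plan of cost $E_1$ that stores no tapes and has $\nu=0$.

*Proof of the upper bound in Theorem 1.* Take $p_l=n_l=\nu$ and $W=sT+T_{comm}/\ell$. Let $J_l=[(l-1)/\ell,\,l/\ell]$. In the three cases of (1), choose respectively:

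1. $\nu=(T_{comm}/T-s)_+$ and $r=u=0$.
2. $r_l=D/(T+T_f)$, $\nu=m+r_l$ and $u=0$.
3. $\nu=k$, $\;r_l=k\ell\,\big|J_l\cap[0,1-m/k]\big|$, and $\;u_l=\frac1T\int_{J_l\cap[y_0,1]}\rho$.

In each case $\nu\le k$ and $\sum_l(\nu-r_l)\le m\ell$, which gives (3). Also,

$$\nu+\sum_lu_l\le(T_{comm}/T-s)_+\le\tau-s,$$

which gives (2) and $\nu T\le T_{comm}$.

In (4), the term $T_{comm}/\ell$ of $W$ covers $c_l$. In the first two cases, $\sum_{i<l}c_i$ exceeds the bracketed sum by at most $sT$. In the third case it exceeds it by

$$\int_0^{(l-1)/\ell}\rho\le sT+T\sum_{i\le l}u_i.$$

So (4) holds. The cost is at most $E^*+2T_{comm}/\ell$, because $Z_l\ge(y-1/\ell)T_b$ for $y\in J_l$.

It remains to make room for the micro-batch being processed. Raise the $r_l$, keeping $r_l\le\nu$, by a total of at most $\ell$, so that $\sum_l(\nu-r_l)\le(m-1)\ell$. This costs at most $T_f$ and preserves (4). Then replace $\nu$ by $(\nu-1)_+$ and add $T+T_f$ to $W$.

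The result is a plan for tape memory $(m-1)M_1$ with $\nu\le k-1$, and its cost has risen by at most $3T$. Lemma 2 completes the proof. □

## 5. Examples

The following numbers are calculated in the model and are not measurements. Take $\ell=48$, $f_l=1$, $b_l=2$, $c_l=96$ and $\tau=96$. Then $T=144$ and $T_{comm}=4608$.

TABLE 1: Overhead of exact synchronous schedules

| Schedule | Tapes held (at most) | Residents | Overhead | Lower bound |
|---|---|---|---|---|
| SSGD | 48 | 1 | 4608 | 2976 |
| SSGD-OPT | 48 | 1 | ≥ 4512 | 2976 |
| RAGA, restarts | 48 | 1 | 3168 | 2976 |
| RAGA, one cut | 36 | 96 | 1248 | 1116 |
| RAGA, stored tapes | 1584 | 33 | 96 | 0 |

The three RAGA schedules use a pause of length $96$.

- The first restarts micro-batches according to $\sum_{i\le l}u_i=\lfloor 2l/3\rfloor$.
- The second parks every micro-batch at layer $12$ and rebuilds the lower twelve layers as one segment. Its windows have length at least $96l$ for $l\le12$ and at least $4704$ for $l>12$.
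- The third takes $p_l=n_l=32$ and $r=0$ with one layer per segment, as in layered accumulation [10].

The second schedule keeps only one checkpoint per parked micro-batch. In the Transformer accounting of [9], a block's input is about one seventeenth of its tape or less. At that ratio, this schedule uses less activation memory than SSGD while removing 73% of its overhead.

Theorem 3 also shows how the architecture matters. If the parameters lie in a cheap top layer, as they largely do in VGG, restarts alone reduce the overhead to about $T_{comm}T_f/T$, which is one third of the communication. If they lie in the bottom layer, (4) at $l=1$ shows that no synchronous schedule hides any of it.

## 6. Conclusions

We determined how much communication exact synchronous training can hide under gradient accumulation. For deep networks of identical layers with $T_b=2T_f$, the answer is one third with a single resident micro-batch and three quarters with checkpoints. Hiding all of it requires stored and lagged micro-batches that together cover the communication time. RAGA attains this trade-off without altering the update when no lag is allowed.

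The upper bounds carry an additive error of a few micro-batch times, so they are tight when communication is long compared with one micro-batch. The results concern data parallelism on chains with indivisible backward operations. Splitting those operations as in [14], moving activations between workers, and finding the optimum for unequal layers at intermediate values of $k$ remain open.
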